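# Fusing Conflicting Beliefs in Asymptotically Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Maynard-Reid and Lehmann showed that the beliefs of sources totally pre-ordered by credibility can be aggregated subject to modified Arrow conditions, and that agents can fuse their information by exchanging a rank for each pair of worlds. We remove the ranking hypothesis and determine the asymptotic space needed for fusion. For finitely many sources and $n\ge3$ worlds, the operators satisfying three strengthened conditions are exactly those that select sources through a path-independent choice function. A fourth condition singles out the original operator.

Our main result concerns any path-independent choice function $C$ on a fixed finite set of ranks, with arbitrarily many sources per rank. The optimal state for exact deterministic fusion has $(c(C)+o(1))n^2$ bits, where $c(C)$ is the value of an explicit finite optimization problem. For the original operator with $k\ge2$ ranks the optimum is $n^2/4+O(n\log nk)$, against $n^2\log(k+1)$ for the table of ranks. No operator in the family has $0<c(C)<1/4$.

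## 1 Introduction

We study agents that receive possibly conflicting reports from sources and then pool what they have learned. Maynard-Reid and Lehmann [2002], henceforth ML, gave an aggregation operator for this setting. They proved that it satisfies modified versions of Arrow's conditions and that it can be computed in a distributed way. Their results raise three problems: (1) finding all operators that behave as well as theirs; (2) deciding which of these support fusion; and (3) determining how much an agent must remember in order to fuse.

The first problem arises because credibility need not be totally ordered. Suppose two laboratories each employ senior and junior staff. A senior overrules a junior of the same laboratory, but nobody compares people across laboratories. ML mention in a footnote that they do not know how to combine such separate rankings. We identify three properties of their operator, none of which mentions ranks, and find all operators that have them. Each one takes the sources with an opinion on a pair of worlds and chooses among them in a path-independent way. This covers all partial orders of credibility, and more. The proof reduces the problem to a classification that is, in substance, due to Eisermann [2006].

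The second problem has the same answer. ML's pedigrees extend to an arbitrary way of choosing sources, and they can be fused precisely when the choice is path independent.

The third problem is our main subject. An agent must keep enough information to reach the right conclusion whatever reports arrive later. With $n$ worlds and $k$ ranks, ML's pedigree is a table of $n^2$ entries, each with $k+1$ possible values. We know of no earlier lower bound for this task. For every fixed path-independent choice of ranks, with no limit on the number of sources, we prove upper and lower bounds that agree up to $o(n^2)$ bits. The coefficient of $n^2$ is $1/4$ for ML's operator with any fixed $k\ge2$, and $1/2$ for the two laboratories. These bounds concern the size of the stored or transmitted state in exact deterministic fusion. We make no claim about running time.

Sections 2 and 3 give definitions and review earlier work. Section 4 treats the first problem and Section 5 the other two. Proofs are in Appendix A.

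## 2 Preliminaries

Let $\mathcal W$ be a set of $n\ge3$ worlds, with $n$ finite. Logarithms are to base 2, and $R^+$ is the transitive closure of $R$.

**Definition 1.** A relation $<$ on $\mathcal W$ is *modular* if $x<y$ implies $x<z$ or $z<y$, for all $x,y,z$. Equivalently, its complement is transitive. A *belief state* is a modular, transitive relation, and $\mathcal B$ is the set of belief states. A state is *agnostic* about $x,y$ if it contains neither $(x,y)$ nor $(y,x)$. The two worlds are in *conflict* if it contains both.

We read $x<y$ as a reason to think $x$ more likely than $y$.

**Proposition 1** [ML].

1. The transitive closure of a modular relation is modular.
2. A relation is a belief state iff $\mathcal W$ has an ordered partition into cells such that each cell is fully connected or fully disconnected and, for worlds in different cells, $x<y$ iff the cell of $x$ comes first.

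In particular $n!\le|\mathcal B|\le(2n)^n$. We write $X_1<\dots<X_m$ for the state with these cells, all disconnected, omitting any empty cell.

**Definition 2.** A *choice function* on a finite set assigns to each subset $O$ a set $C(O)\subseteq O$, non-empty whenever $O$ is. It is *path independent* [Plott, 1973] if $C(O\cup O')=C(C(O)\cup C(O'))$ for all $O,O'$.

**Proposition 2.** Let $C$ be a choice function.

1. [Aizerman and Malishevski, 1981; Moulin, 1985] $C$ is path independent iff, for all $O\subseteq Z$, it satisfies
   - *heritage*: $C(Z)\cap O\subseteq C(O)$;
   - *outcast*: if $C(Z)\subseteq O$, then $C(O)=C(Z)$.
2. [Arrow, 1959] $C$ selects the maximal elements of a total pre-order iff $C(Z)\cap O\in\{\emptyset,C(O)\}$ for all $O\subseteq Z$.

For example, selecting the maximal elements of a partial order is path independent.

## 3 Aggregation in Earlier Work

Let $S$ be a finite, non-empty set of sources. A *profile* $p$ gives each source $s$ a belief state $<^s$. An *operator* is a map $f:\mathcal B^S\to\mathcal B$, and we write $\prec$ for its output. ML's domain and range conditions are thus part of the definition. Their other modifications of the conditions of Arrow [1963] are as follows.

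- *Pareto*: if $x<^sy$ for every $s$, then $x\prec y$.
- *Independence of irrelevant alternatives (IIA)*: if two profiles agree on $(x,y)$ and $(y,x)$, and neither output puts $x,y$ in conflict, then the outputs agree on $(x,y)$. (ML print only the first agreement, but their proof uses both.)
- *Non-dictatorship*: when all ranks are equal, there is no dictator. A *dictator* is a source $s$ such that $x<^sy$ and $y\not<^sx$ always imply $x\prec y$ and $y\not\prec x$.

ML's operator $AGR$ accepts $(x,y)$ if some source holds it and all sources of higher rank are agnostic, and then takes the transitive closure. The journal version of their paper [Maynard-Zhang and Lehmann, 2003] adds operators based on voting, which we do not treat.

These conditions are far from determining $AGR$. The operator that always outputs $\mathcal W\times\mathcal W$ satisfies them all, since IIA says nothing once a conflict is declared. The similar weak independence condition of Social Choice is also permissive when Pareto is weakened [Baigent, 1987; Coban and Sanver, 2014].

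Much more is known when independence holds without exception and the output is a possibly incomplete pre-order. Such rules are built from lexicographic hierarchies [Aleskerov and Vladimirov, 1986; Andréka et al., 2002]. The closest result for us is that of Eisermann [2006, Theorem 2 and Corollary 5]. He classifies these rules by their minimal decisive sets relative to a set of indifferent voters. After complementing the indifferent set, his two conditions become heritage and outcast.

An operator such as $AGR$ is not independent in this sense, because of its closure step. We next give conditions under which an independent rule can be recovered from an operator.

## 4 Single-agent aggregation

### 4.1 Arrow's conditions, strengthened

Given a profile $p$ and worlds $x,y$, possibly equal, let
$$A_p(x,y)=\{s:x<^sy\},\qquad O_p(x,y)=A_p(x,y)\cup A_p(y,x).$$
These are the sources that support $(x,y)$ and the sources that have some opinion on the pair. A source that is itself in conflict supports both directions.

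**Definition 3.** Fix an operator $f$. The opinion $(x,y)$ is *direct* at $p$, written $x\lhd y$, if it belongs to $f(q)$ for every profile $q$ with $A_q(x,y)=A_p(x,y)$ and $O_q(x,y)=O_p(x,y)$. Two worlds are in *direct conflict* if $x\lhd y$ and $y\lhd x$.

**Definition 4.** An operator is *strongly Arrovian* if it satisfies the following at every profile.

- *Strong Pareto*: if $A_p(x,y)=O_p(x,y)\ne\emptyset$, then $x\prec y$.
- *Groundedness*: if $x\lhd y$, then $A_p(x,y)\neq\emptyset$.
- *Strong IIA*: if $x\prec y$ but not $x\lhd y$, then there is a chain $x=w_0,\dots,w_m=y$, with $m\ge1$, whose consecutive worlds are in direct conflict.

Thus other worlds can influence a pair only through a chain of direct conflicts. The constant operator is now excluded. So is the operator $AGR^*$, which ML reject informally. In their example it puts two worlds in conflict although all sources are agnostic about them and neither is in conflict with the remaining world.

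### 4.2 General aggregation

**Definition 5.** For a choice function $C$ on $S$, let
$$R_C(p)=\{(x,y):C(O_p(x,y))\cap A_p(x,y)\ne\emptyset\},\qquad AGR_C(p)=R_C(p)^+.$$

We say that the sources in $C(O_p(x,y))$ are *heard* on the pair. ML's $AGR$ is the case in which $C$ selects the sources of highest rank.

**Proposition 3.** An operator is strongly Arrovian iff it equals $AGR_C$ for a path-independent choice function $C$ on $S$. This function is unique.

**Example 1.** For the two laboratories, $C$ hears every senior who has an opinion. It hears a junior with an opinion when all seniors of the same laboratory are agnostic.

**Example 2.** Take two experts and a trainee. Hear everyone who has an opinion, except that the trainee is ignored when both experts have one. This choice is path independent but does not come from any partial order.

### 4.3 Recovering the ranks

ML motivate their representation with a passerby who should not settle a dispute merely by joining one side. The following condition makes this precise.

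**Definition 6.** An operator has *no casting votes* if the following holds whenever distinct worlds $x,y$ are in direct conflict and a source $s$ is agnostic about them. Keep the other sources fixed. If the direct conflict disappears when $s$ adopts $(x,y)$ without $(y,x)$, then it also disappears when $s$ adopts $(y,x)$ without $(x,y)$.

**Proposition 4.** Let $C$ be path independent.

1. $AGR_C$ satisfies ML's Pareto and IIA conditions. A source $s$ is a dictator iff $C(S)=\{s\}$.
2. $AGR_C$ has no casting votes iff it is ML's $AGR$ for some total pre-order on $S$.

Hence the existence of a credibility ranking follows from four conditions that do not mention one.

## 5 Multi-agent fusion

Let $T$ be a set of $k\ge1$ *ranks*, with no order assumed, and let $C$ be a choice function on $T$. A *report* is a pair $(t,<)\in T\times\mathcal B$. An agent is informed by a set $E$ of reports, and the fusion of two agents is informed by the union of their sets. Any number of reports may have the same rank.

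Let $A_E(x,y)$ be the set of ranks of the reports in $E$ that contain $(x,y)$. Define $O_E$, $R_C(E)$ and $AGR_C(E)$ from it as before. This is the instance of Definition 5 in which a source with an opinion is heard iff its rank is chosen. Heritage and outcast pass from ranks to sources, so a path-independent $C$ gives a strongly Arrovian operator. Taking one source per rank recovers all of them.

### 5.1 Pedigrees

**Definition 7.** The *pedigree* of $E$ is the function $\pi_E(x,y)=C(O_E(x,y))\cap A_E(x,y)$.

For totally ordered ranks, this is ML's pedigreed belief state. It always determines $AGR_C(E)$, since $R_C(E)$ consists of the pairs with a non-empty entry.

**Proposition 5.** A choice function $C$ is path independent iff $\pi_{E\cup F}$ is a function of $\pi_E$ and $\pi_F$. In that case, writing $P(x,y)=\pi_E(x,y)\cup\pi_F(x,y)$,
$$\pi_{E\cup F}(x,y)=P(x,y)\cap C\bigl(P(x,y)\cup P(y,x)\bigr).$$

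We want to compare pedigrees with every other possible representation.

**Definition 8.** A *fusion scheme* is a map $\sigma$ on sets of reports such that $AGR_C(E)$ is a function of $\sigma(E)$, and $\sigma(E\cup F)$ is a function of $\sigma(E)$ and $\sigma(F)$. Its *size* is the logarithm of the number of its values. Let $b_C(n)$ be the least size of a fusion scheme on $n$ worlds.

In any scheme, the induced operation on states is idempotent, commutative and associative, because union is.

From now on $C$ is path independent. We call $K=C(T)$ the set of *top ranks* and put $T_0=T\setminus K$. By heritage, a top rank is heard whenever it has an opinion.

### 5.2 Ranked sources

We begin with ML's operator and its extension to several separate rankings.

**Proposition 6.** Suppose $T$ is a disjoint union of $g$ chains, each with at least two ranks, and $C(O)$ consists of the highest member of $O$ in each chain that $O$ meets. Then
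$$g\lfloor n^2/4\rfloor\le b_C(n)\le g\bigl(n^2/4+O(n\log nk)\bigr),$$
with an absolute implied constant.

For $g=1$ this is ML's setting. The factor $\log(k+1)$ in the size of their table drops out of the leading term, and no scheme improves on the coefficient $1/4$.

**Example 3.** The two laboratories need $(1/2+o(1))n^2$ bits. If they agree that every senior outranks every junior, the leading term is halved.

### 5.3 General fusion

Suppose the ranks in $O$ have an opinion on a pair and those in $A$ support it. Later reports can enlarge $O$, so what matters about $A$ is which enlargements leave one of its members heard.

**Definition 9.** Let $O\subseteq T_0$. For $A,A'\subseteq O$, write $A\equiv_OA'$ if
$$C(Z)\cap A\ne\emptyset\iff C(Z)\cap A'\neq\emptyset\qquad\text{for all }O\subseteq Z\subseteq T.$$
The *index* $\iota(C)$ is the largest number of classes of $\equiv_O$, over all $O\subseteq T_0$.

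Modularity prevents these classes from varying independently on all pairs. The next definition describes ways of dividing the worlds into parts so that the supporting set of each pair can vary freely between two bounds.

**Definition 10.** A *pattern* with $r$ parts is a family of sets $L_{ij}\subseteq U_{ij}\subseteq T_0$, for $1\le i,j\le r$, such that
$$U_{il}\subseteq L_{ij}\cup L_{jl}\tag{1}$$
for all $i,j,l$, not necessarily distinct. Put $O_{ij}=L_{ij}\cup L_{ji}$.

Condition (1) gives $U_{ii}\subseteq L_{ii}$, $U_{ii}\subseteq O_{ij}$ and $U_{ij}\subseteq L_{ii}\cup L_{ij}$. Therefore
$$U_{ii}=L_{ii},\qquad U_{ij}\subseteq O_{ij}.\tag{2}$$

**Definition 11.** Given a pattern, let $\nu_{ij}$ be the number of classes of $\equiv_{O_{ij}}$ that contain a set $A$ with $L_{ij}\subseteq A\subseteq U_{ij}$. Define
$$c(C)=\max\ \sum_{i,j}\alpha_i\alpha_j\log\nu_{ij},\tag{3}$$
where the maximum is over patterns with at most $3\cdot k!$ parts and probability vectors $\alpha$ on the parts.

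Thus $c(C)$ is the largest value of finitely many quadratic programs, none of which depends on $n$. Our main result is that it gives the cost of fusion.

**Proposition 7.** For every fixed path-independent choice function $C$ on a finite set of ranks,
$$b_C(n)=(c(C)+o(1))\,n^2\qquad\text{as }n\to\infty.$$

The proof identifies the information that later reports can reveal, and then counts its possible values. The counting method, regularity followed by a finite optimization, comes from extremal graph theory [Erdős et al., 1986; Pikhurko et al., 2017].

### 5.4 Discussion

The index, which is simpler to compute, determines $c(C)$ within a factor of two. It also identifies the cheapest operators.

**Proposition 8.** Let $C$ be path independent.

1. $\frac14\log\iota(C)\le c(C)\le\frac12\log\iota(C)$. Neither constant can be improved uniformly in $C$.
2. If $K=T$, then $b_C(n)=\log|\mathcal B|=n\log n+O(n)$.
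3. Suppose $K\neq T$. If
$$C(Z)\cap O\in\{\emptyset,C(O)\}\quad\text{whenever }O\subseteq T_0\text{ and }O\subseteq Z\subseteq T,\tag{4}$$
then $c(C)=1/4$. Otherwise $c(C)\ge\frac14\log3$.

So the possibility of overruling even one rank raises the cost from about $n\log n$ to at least about $n^2/4$. By Proposition 2, condition (4) forces the ranks outside $K$ to be totally pre-ordered. In this sense ML's hypothesis is needed to attain the least non-zero coefficient. The top ranks may behave differently: Example 2 satisfies (4).

## 6 Conclusion

Path independence describes both the strongly Arrovian operators and the choices of sources whose pedigrees can be fused. ML's operators are those among them with no casting votes. For each path-independent choice on a fixed set of ranks, we have determined the optimal size of a fusion state up to $o(n^2)$ bits.

Two questions remain. Our upper bounds count states, so they do not show how to fuse optimal encodings efficiently. Also, the error term in Proposition 7 comes from the regularity lemma, and we do not know whether it is always $O(n\log n)$, as it is for fixed chains.

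## A Proofs

Propositions 1 and 2 are proved in the works cited with them. Below, a *table* is a set-valued function $A$ on $\mathcal W\times\mathcal W$ such that
$$A(x,y)\subseteq A(x,z)\cup A(z,y)\qquad\text{for all }x,y,z.\tag{5}$$
We write $O(x,y)=A(x,y)\cup A(y,x)$. By modularity, $A_p$ and $A_E$ are tables.

### Proof of Proposition 3 (strongly Arrovian operators)

The first lemma is a complemented form of the known fact that lexicographic rules preserve transitivity [Andréka et al., 2002; Eisermann, 2006].

**Lemma 3.1.** If $C$ is path independent and $A$ is a table, then $R=\{(x,y):C(O(x,y))\cap A(x,y)\neq\emptyset\}$ is modular.

*Proof.* Suppose $(x,z),(z,y)\notin R$. Let $Z=O(x,y)\cup O(x,z)\cup O(z,y)$ and $s\in C(Z)$. By heritage, $s$ is in neither $A(x,z)$ nor $A(z,y)$. By (5), it is not in $A(x,y)$. So it lies in $A(y,x)$, $A(z,x)$ or $A(y,z)$. Since
$$A(z,x)\subseteq A(z,y)\cup A(y,x),\qquad A(y,z)\subseteq A(y,x)\cup A(x,z),$$
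it lies in $A(y,x)$ in every case. Hence $C(Z)\subseteq O(x,y)\subseteq Z$. By outcast, $C(O(x,y))=C(Z)$, which is disjoint from $A(x,y)$. ∎

For $X\subseteq\mathcal W$, let $p^X$ be the profile in which each source keeps its relation on $X$ and places $\mathcal W\setminus X$ in a final disconnected cell. No source in $p^X$ holds a pair whose first world is outside $X$.

**Lemma 3.2.** For path-independent $C$, the map $AGR_C$ is an operator, and its direct opinions at $p$ are the members of $R_C(p)$.

*Proof.* Its values lie in $\mathcal B$ by Lemma 3.1 and Proposition 1. Members of $R_C(p)$ are direct by definition. Suppose $(x,y)\notin R_C(p)$, and let $q=p^{\{x,y\}}$. An $R_C(q)$-path from $x$ to $y$ must stay in $\{x,y\}$, so it must use the pair $(x,y)$, which is absent. Thus $(x,y)\notin AGR_C(q)$, and the opinion is not direct. ∎

$(\Longleftarrow)$ Strong Pareto holds because $C$ is non-empty on non-empty sets. Groundedness follows from Lemma 3.2.

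For strong IIA we use ML's shortest-path argument. Let $R=R_C(p)$ and $(x,y)\in R^+\setminus R$. Take a shortest $R$-path $x=w_0,\dots,w_m=y$ of positive length, so that $m\ge2$. For $0<i<m$ we have $(w_{i-1},w_{i+1})\notin R$. Modularity applied to $(w_{i-1},w_i)$ gives $(w_{i+1},w_i)\in R$. Applied to $(w_i,w_{i+1})$, it gives $(w_i,w_{i-1})\in R$. Every step is therefore a direct conflict.

$(\Longrightarrow)$ Let $f$ be strongly Arrovian.

**Lemma 3.3.** If $x,y,z$ are distinct and $x\lhd y$ at $p$, then $x\lhd z$ or $z\lhd y$ at $p$.

*Proof.* Suppose not, and pass to $p^{\{x,y,z\}}$. The direct opinions among the three worlds are unchanged. By groundedness, no direct opinion starts at any other world. So $z$ is in direct conflict with no world other than itself. Strong IIA now gives $x\not\prec z$ and $z\not\prec y$. Since $x\prec y$, this contradicts modularity of the output. ∎

The direct opinions thus form an independent rule with transitive complement on distinct worlds. What remains is essentially Eisermann's classification, and we give a short proof in our notation.

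For $x\neq y$, let $\Gamma_{xy}$ be the set of $u\in\mathbb R^S$ such that $(x,y)$ is not direct when
$$A_p(x,y)=\{s:u_s>0\},\qquad O_p(x,y)=\{s:u_s\ne0\}.$$
Given vectors $u,v$ and distinct worlds $x,z,y$, let source $s$ assign these worlds the numbers $0,\ u_s,\ u_s+v_s$. Let it assign $0$ to all other worlds and order the worlds by increasing number. Lemma 3.3 gives
$$\Gamma_{xz}+\Gamma_{zy}\subseteq\Gamma_{xy}.$$
By groundedness, each of these sets contains every $u\le0$, and in particular $0$. Hence $\Gamma_{xz}\subseteq\Gamma_{xy}$ and $\Gamma_{zy}\subseteq\Gamma_{xy}$ for all distinct $x,y,z$. Since $n\ge3$, all the sets equal a single set $\Gamma$. It is closed under addition and under decreasing coordinates, and membership depends only on signs.

Write $[A,B]$ for the vector that is $1$ on $A$, $-1$ on $B$ and $0$ elsewhere. Define
$$C(O)=\{s\in O:[\{s\},O\setminus\{s\}]\notin\Gamma\}.$$

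*Heritage* follows from closure under decreasing coordinates.

*Outcast.* Let $s,t$ be distinct members of $O\setminus C(O)$. Then $\Gamma$ contains the vector that is $2$ at $s$, $-1$ on $O\setminus\{s\}$ and $0$ elsewhere. Adding $[\{t\},O\setminus\{t\}]$ gives a vector that is positive at $s$, zero at $t$ and negative on the rest of $O$. So $s\notin C(O\setminus\{t\})$. With heritage, this shows that $C(O\setminus\{t\})=C(O)$ for every unchosen $t$. Deleting unchosen elements one at a time gives outcast.

*Non-emptiness.* Strong Pareto gives $C(\{s\})=\{s\}$. If $s\in O$ and $C(O)=\emptyset$, outcast would contradict this. So $C$ is a path-independent choice function.

Now let $O$ be the disjoint union of $A$ and $B$. We claim that $[A,B]\in\Gamma$ iff $C(O)\cap A=\emptyset$.

If $[A,B]\in\Gamma$ and $a\in A$, decreasing coordinates gives $[\{a\},O\setminus\{a\}]\in\Gamma$, so $a\notin C(O)$. Conversely, suppose $C(O)\subseteq B$. For each $a\in A$, outcast gives $a\notin C(B\cup\{a\})$, that is, $[\{a\},B]\in\Gamma$. If $A\neq\emptyset$, the sum of these vectors has the signs of $[A,B]$. If $A=\emptyset$, then $[A,B]\le0$. This proves the claim.

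So $\lhd$ agrees with $R_C(p)$ on distinct worlds. They also agree on $(x,x)$: by strong Pareto and groundedness, both contain it iff $A_p(x,x)\ne\emptyset$. Transitivity gives $\lhd^+\subseteq f(p)$, and strong IIA gives the reverse inclusion. Hence $f=AGR_C$.

Finally, by Lemma 3.2, $s\in C(O)$ iff the opinion with supporting set $\{s\}$ and opinion set $O$ is direct. So $f$ determines $C$. ∎

### Proof of Proposition 4 (dictators and casting votes)

1\. Strong Pareto implies ML's Pareto condition. If $x\prec y$ and the worlds are not in conflict, strong IIA makes the opinion direct. It then holds at every profile that agrees on the pair, which gives ML's IIA.

Suppose $C(S)=\{s\}$. By outcast, $C(O)=\{s\}$ whenever $s\in O$. So no pair of $R_C(p)$ leads from a later cell of $<^s$ to an earlier one, and every pair from an earlier cell to a later one is in $R_C(p)$. Hence $s$ is a dictator.

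Suppose instead that $C(S)$ contains some $t\neq s$. On a pair of distinct worlds, let $s$ hold only $(x,y)$ and let all other sources hold only $(y,x)$. Then $y\prec x$, so $s$ is not a dictator.

2\. Suppose $C$ comes from a total pre-order. If $s$ outranks every source with an opinion on the pair, it ends the direct conflict whichever side it takes. Otherwise all previously heard sources are still heard, and the conflict remains in both cases.

Conversely, suppose there are no casting votes. Let $s\notin O$ and $H=C(O\cup\{s\})\cap O$. By heritage, $H\subseteq C(O)$. Suppose $\emptyset\neq H\ne C(O)$. By outcast $s$ must be chosen, so $C(O\cup\{s\})=H\cup\{s\}$.

On a pair of distinct worlds, let $H$ hold only $(x,y)$, let $O\setminus H$ hold only $(y,x)$, and let the other sources be agnostic. The worlds are in direct conflict. This conflict disappears if $s$ adopts $(x,y)$ and remains if $s$ adopts $(y,x)$, a contradiction.

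Thus $C(O\cup\{s\})\cap O\in\{\emptyset,C(O)\}$ for all $O$ and $s$. Adding elements one at a time gives $C(Z)\cap O\in\{\emptyset,C(O)\}$ for all $O\subseteq Z$. Now apply Proposition 2. ∎

### Proof of Proposition 5 (pedigrees)

Suppose $C$ is path independent. Fix $(x,y)$ and let $Z=O_{E\cup F}(x,y)$. We have
$$P(x,y)\cup P(y,x)=C(O_E(x,y))\cup C(O_F(x,y)),$$
and the choice from this set is $C(Z)$. By heritage, a member of $C(Z)\cap A_E(x,y)$ lies in $\pi_E(x,y)$, and likewise for $F$. Since also $P(x,y)\subseteq A_{E\cup F}(x,y)$, the formula follows.

Conversely, suppose pedigrees can be fused. For $G,G'\subseteq T$, write $G\sim G'$ if $C(G)=C(G')$. Let every rank in $G$ report one fixed strict linear order. The resulting pedigree is $C(G)$ on the pairs of that order and is empty elsewhere. Therefore
$$G\sim G'\ \Longrightarrow\ G\cup H\sim G'\cup H.\tag{6}$$

Call $G$ *reduced* if no proper subset of $G$ is equivalent to it. Subsets of a reduced set are reduced. Indeed, if $G''\subsetneq G'\subseteq G$ and $G''\sim G'$, then (6) gives $G''\cup(G\setminus G')\sim G$.

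By induction on size, a reduced $G$ has $C(G)=G$. Otherwise the proper subset $G'=C(G)$ would satisfy $C(G')=G'=C(G)$.

Every $G$ has an equivalent reduced subset, and this subset must be $C(G)$. Hence $G\sim C(G)$. Two applications of (6) give $G\cup H\sim C(G)\cup C(H)$, which is path independence. ∎

### Proof of Proposition 6 (chains of ranks)

We first prove four lemmas that do not depend on the chains. In them, $C$ is any path-independent choice function.

Call $E$ and $E'$ *interchangeable* if $AGR_C(E\cup F)=AGR_C(E'\cup F)$ for every $F$. The first lemma is the usual minimal-state argument [Nerode, 1958].

**Lemma 6.1.** $b_C(n)$ is the logarithm of the number of interchangeability classes.

*Proof.* In any scheme, sets with the same state are interchangeable. Conversely, the class of $E$ determines $AGR_C(E)$, by taking $F=\emptyset$. Replacing either member of a union by an interchangeable set does not change the class of the union. So the classes themselves form a scheme. ∎

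**Lemma 6.2.** Every table whose values are subsets of $T_0$ is $A_E$ for a set $E$ with no reports of top rank.

*Proof.* For each $t$, the relation $M=\{(x,y):t\in A(x,y)\}$ is modular. It suffices to write $M$ as a union of belief states, to be reported with rank $t$.

Let $(x,y)\in M$ and $X=\{u:(x,u)\notin M\}$. For $v\notin X$ we have $(x,v)\in M$, so modularity gives $(u,v)\in M$ for all $u\in X$. Put $Y=\mathcal W\setminus(X\cup\{x\})$. If $x\neq y$, take the state $X\cup\{x\}<Y$. If $x=y$, take $X<\{x\}<Y$ and add $(x,x)$. In either case we have a belief state that contains $(x,y)$ and is contained in $M$. ∎

**Lemma 6.3.** Let $x\ne y$ and $Z\subseteq T$. There is a set $F$ such that, for every $E$ with no reports of top rank and with $O_E(x,y)\subseteq Z$,
$$(x,y)\in AGR_C(E\cup F)\iff C(Z)\cap A_E(x,y)\neq\emptyset.$$

*Proof.* Put $Y=\mathcal W\setminus\{x,y\}$. In $F$, each rank in $K$ reports $\{x,y\}<Y$, and each rank in $Z$ reports $\{y\}<\{x\}<Y$.

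Let $w\in Y$ and $v\in\{x,y\}$. All top ranks have an opinion on this pair, so by outcast the heard set is $K$. No report of top rank contains $(w,v)$. Hence $R_C(E\cup F)$ has no pair leading from $Y$ into $\{x,y\}$, and its closure contains $(x,y)$ iff the relation itself does. Finally, $O_{E\cup F}(x,y)=Z$ and $A_{E\cup F}(x,y)=A_E(x,y)$. ∎

**Lemma 6.4.** There are at most $2^{n^2/4+O(n\log n)}$ modular relations on $\mathcal W$.

*Proof.* We count their transitive complements. A transitive relation is determined by its diagonal and by the pre-order obtained on adding all pairs $(x,x)$. That pre-order is determined by a map sending each world to a representative of its equivalence class, together with a partial order on the representatives. The count is therefore at most $2^nn^n$ times the number of partial orders on $n$ labeled points. The latter number is $2^{n^2/4+O(n)}$ [Kleitman and Rothschild, 1975]. ∎

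*Lower bound.* Let $O$ consist of the lowest rank of each chain, so that $O\subseteq T_0$. Split $\mathcal W$ into sets $X,Y$ with $|X||Y|=\lfloor n^2/4\rfloor$. Choose $A(x,y)\subseteq O$ arbitrarily on $X\times Y$, and put $A(x,y)=O$ elsewhere. This is a table, since $(x,z)$ and $(z,y)$ cannot both lie in $X\times Y$. Every pair has opinion set $O$.

For $t\in O$, let $Z$ consist of $O$ and the top ranks of all chains other than that of $t$. Then $C(Z)\cap O=\{t\}$. By Lemmas 6.2 and 6.3, the $2^{g\lfloor n^2/4\rfloor}$ tables give pairwise non-interchangeable sets of reports.

*Upper bound.* By Proposition 5 it suffices to count pedigrees. A pedigree is determined by the pedigrees of the separate chains, so consider the reports $E$ of a single chain. Let $d(x,y)$ be the highest rank in $O_E(x,y)$, or a new lowest value if this set is empty. The pedigree is determined by $d$ and by the relation $R_C(E)$, which is modular.

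The function $d$ is symmetric, and (5) gives $d(x,y)\le\max\{d(x,z),d(z,y)\}$. Take a minimum spanning tree on $\mathcal W$ with weights $d$. For $x\ne y$, the value $d(x,y)$ equals the largest weight on the tree path from $x$ to $y$. It is at most that weight by the inequality, and at least that weight by minimality of the tree.

The tree, its weights and the diagonal of $d$ have at most $n^n(k+1)^{2n}$ possibilities. Lemma 6.4 now gives $n^2/4+O(n\log nk)$ bits for each chain. ∎

### Proof of Proposition 7 (the cost of general fusion)

In this proof, tables take values in the subsets of $T_0$. The *signature* of a table records, for each ordered pair of distinct worlds, the set $O(x,y)$ and the $\equiv_{O(x,y)}$-class of $A(x,y)$. Let $N(n)$ be the number of signatures.

**Lemma 7.1.** There are at most $(2n)^{kn}$ functions $O_E$, and
$$b_C(n)\le\log N(n)+(k+1)\,n\log 2n.$$

*Proof.* For each rank $t$, the relation $\{(x,y):t\notin O_E(x,y)\}$ is symmetric and, by (5), transitive. It is thus an equivalence relation on a subset of $\mathcal W$, and there are at most $(n+1)^n$ of these. This proves the first claim.

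Let $E_0$ be the set of reports in $E$ with rank in $T_0$. Let $M$ be the union of the belief states in the remaining reports. Record $O_E$, the belief state $M^+$, and the signature of $A_{E_0}$. By Lemma 6.1, it suffices to show that these data and $F$ determine $AGR_C(E\cup F)$.

They determine $Z=O_{E\cup F}(x,y)$ for every pair. The relation $R_C(E\cup F)$ is the union of three relations, according to which reports supply a heard supporter.

- The pairs for which $C(Z)$ meets $A_F(x,y)$ are known.
- The pairs for which $C(Z)$ meets $A_{E_0}(x,y)$ are known. For $x\ne y$ we use the signature and the inclusion $O_{E_0}(x,y)\subseteq Z$. For $x=y$ we use $A_{E_0}(x,x)=O_E(x,x)\setminus K$.
- The pairs for which $C(Z)$ meets $A_E(x,y)\cap K$ form the relation $M$, by heritage.

Replacing $M$ by $M^+$ does not change the transitive closure of the union. ∎

**Lemma 7.2.** The sum in (3) is at most $c(C)$ for patterns with any number of parts.

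*Proof.* We use the weight-shifting argument of Motzkin and Straus [1965]. Fix a pattern, and take a maximizing $\alpha$ with smallest support. By (2), $\nu_{ii}=1$ for every $i$.

Suppose $\nu_{ij}=\nu_{ji}=1$ for distinct $i,j$ in the support. Then the sum is affine as weight moves between $i$ and $j$. One of the two weights can be made zero without loss, contradicting minimality of the support.

Call $t$ *free on* $(i,j)$ if $t\in U_{ij}\setminus L_{ij}$. We have shown that every two parts in the support have a rank free in at least one direction. Color the edge between them by such a rank, and orient it in that direction.

Suppose a triangle has the single color $t$. Every orientation of a triangle contains a directed path $i,j,l$. Since $t\notin L_{ij}\cup L_{jl}$, condition (1) gives $t\notin U_{il}$. So $t$ is not free on $(i,l)$ and must be free on $(l,i)$. But then (2) gives $t\in L_{il}\subseteq U_{il}$, a contradiction.

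A complete graph whose edges have $k$ colors and no monochromatic triangle has at most $e\cdot k!$ vertices [Greenwood and Gleason, 1955]. Restricting the pattern to the support proves the lemma. ∎

Given an assignment of worlds to the parts of a pattern, say that a pair $(x,y)$ with parts $(i,j)$ *fits* if $L_{ij}\subseteq A(x,y)\subseteq U_{ij}$.

**Lemma 7.3.** For $0<\varepsilon<1/2$ there is a $Q$ with the following property. For $n\ge Q$, every table has a pattern with at most $Q^k$ parts and an assignment under which all but at most $8k\varepsilon n^2$ ordered pairs fit.

*Proof.* We use the directed regularity lemma [Alon and Shapira, 2004]. For a relation and disjoint sets $X,Y$, the *density* $\rho(X,Y)$ is the fraction of $X\times Y$ that lies in the relation. The ordered pair $(X,Y)$ is *$\varepsilon$-regular* if $|\rho(X',Y')-\rho(X,Y)|\le\varepsilon$ whenever $X'\subseteq X$, $Y'\subseteq Y$, $|X'|\ge\varepsilon|X|$ and $|Y'|\ge\varepsilon|Y|$.

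The regularity lemma provides $Q=Q(\varepsilon)$ such that every relation on $n\ge Q$ points has a partition $V_1,\dots,V_q$ with these properties: $1/\varepsilon\le q\le Q$, the sizes differ by at most one, and at most $\varepsilon q^2$ ordered pairs of distinct classes fail to be $\varepsilon$-regular.

Fix $t\in T_0$ and apply this to the transitive relation $D=\{(x,y):t\notin A(x,y)\}$. Write $i\to j$ if $i\neq j$ and $(V_i,V_j)$ is $\varepsilon$-regular with density greater than $2\varepsilon$. For all $i,j$, put

- $t\in L_{ij}$ iff there is no $\to$-walk of length at least 1 from $i$ to $j$;
- $t\in U_{ij}$ iff there is no $\to$-walk of length at least 2 from $i$ to $j$.

Then $t\in L_{ij}$ implies $t\in U_{ij}$. Condition (1) holds for $t$ because walks can be concatenated.

We claim that a walk of length at least 2 from $i$ to $j\neq i$ forces $\rho(V_i,V_j)\ge1-2\varepsilon$. Let its first step be $i\to l$. By regularity, all but at most $\varepsilon|V_i|$ worlds $x\in V_i$ have at least $\varepsilon|V_l|$ successors under $D$ in $V_l$.

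Suppose $x$ has this many successors in $V_l$, and $l\to l'$. By transitivity, no pair of $D$ leads from a successor of $x$ to a non-successor of $x$. Regularity therefore shows that fewer than $\varepsilon|V_{l'}|$ members of $V_{l'}$ are non-successors. Since $1-\varepsilon>\varepsilon$, this argument can be repeated along the walk. It gives $\rho(V_i,V_j)\ge(1-\varepsilon)^2$, proving the claim.

We now count the pairs that fail to fit because of $t$. Each class has at most $2n/q$ worlds. So at most $2\varepsilon n^2$ pairs lie inside a class, and at most $4\varepsilon n^2$ lie in irregular pairs of classes. For a regular pair of classes there are three cases.

- If $t\in L_{ij}$, the failing pairs are those in $D$, and $D$ has density at most $2\varepsilon$.
- If $t\notin U_{ij}$, the failing pairs are those outside $D$. By the claim, their fraction is at most $2\varepsilon$.
- If $t\in U_{ij}\setminus L_{ij}$, no pair fails.

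The total is at most $8\varepsilon n^2$.

Carry this out separately for each $t\in T_0$. Take as parts all tuples consisting of one class for each rank, and assign each world to its tuple. Decide whether $t$ belongs to $L_{ij}$ and $U_{ij}$ from the $t$-coordinates of $i$ and $j$. Condition (1) is checked one rank at a time and allows repeated indices, so the result is a pattern. ∎

*Lower bound.* Take a pattern and a vector $\alpha$ attaining $c(C)$. Divide the worlds into parts of sizes $n_i=\alpha_in+O(1)$. For each pair $(x,y)$ with parts $(i,j)$, choose any $A(x,y)$ between $L_{ij}$ and $U_{ij}$.

By (1), every such choice is a table. By (2), its opinion sets are $O(x,y)=O_{ij}$, whatever the choice. We obtain $\prod_{i\ne j}\nu_{ij}^{\,n_in_j}$ different signatures with the same opinion sets. Realize one table for each by Lemma 6.2. By Definition 9 and Lemma 6.3, no two of the resulting sets of reports are interchangeable. Hence
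$$b_C(n)\ge c(C)\,n^2-O(n).$$

*Upper bound.* Fix $\varepsilon>0$ with $\delta=16k\varepsilon\le1/2$, and apply Lemma 7.3 to a table. Call $(x,y)$ *exceptional* if it or $(y,x)$ does not fit. There are at most $\delta n^2$ exceptional pairs. On every other pair, (2) gives $O(x,y)=O_{ij}$. The signature is therefore determined by the following data.

1. The pattern and the assignment. For fixed $k$ and $\varepsilon$, these have $2^{O(n)}$ possibilities.
2. The set of exceptional pairs and the values of $A$ on it. These have at most $2^{(\eta(\delta)+k\delta)n^2}$ possibilities, where $\eta$ is the binary entropy function.
3. The class of $A(x,y)$ on each remaining pair. If the parts have sizes $n_i$, these have at most $\prod_{i,j}\nu_{ij}^{\,n_in_j}$ possibilities. By Lemma 7.2 with $\alpha_i=n_i/n$, this is at most $2^{c(C)n^2}$.

By Lemma 7.1,
$$\limsup_{n\to\infty}\ b_C(n)/n^2\le c(C)+\eta(\delta)+k\delta.$$
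Letting $\varepsilon\to0$ completes the proof. ∎

### Proof of Proposition 8 (the index and the cheapest operators)

We prove parts 2 and 3 first.

2\. If $K=T$, heritage gives $C(O)=O$ for all $O$. Then $AGR_C(E)$ is the transitive closure of the union of the reported states. As ML observe, this belief state is itself a fusion scheme. Every member of $\mathcal B$ occurs as an output, so no scheme is smaller. The estimate follows from $n!\le|\mathcal B|\le(2n)^n$.

3\. We begin with the lower bound in part 1. Take $O\subseteq T_0$ attaining $\iota(C)$. Define a pattern with two parts by $L_{12}=\emptyset$, with all other $L_{ij}$ and all $U_{ij}$ equal to $O$. It has $\nu_{12}=\iota(C)$, so equal weights give
$$c(C)\ge\tfrac14\log\iota(C).\tag{7}$$

If $t\in T_0$ and $O=\{t\}$, then $Z=O$ distinguishes $\emptyset$ from $\{t\}$. So $K\ne T$ implies $\iota(C)\ge2$ and $c(C)\ge1/4$.

Suppose (4) holds. Then the class of $A\subseteq O$ is determined by whether $A$ meets $C(O)$. A signature is therefore determined by the opinion sets and the modular relation of Lemma 3.1. Lemmas 6.4 and 7.1 give $b_C(n)\le n^2/4+O(kn\log n)$, so $c(C)=1/4$ by Proposition 7.

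Suppose (4) fails at $O$ and $Z$. By heritage, $H=C(Z)\cap O$ is a non-empty proper subset of $C(O)$. The sets $\emptyset$, $H$ and $C(O)\setminus H$ are pairwise inequivalent: $C(O)$ separates the first from the other two, and $C(Z)$ separates the last two. So $\iota(C)\ge3$, and (7) applies.

1\. The lower bound is (7). It is attained by a chain of two ranks, for which $\iota(C)=2$ and $c(C)=1/4$.

For the upper bound, fix a pattern and parts $i\ne j$, and write $O=O_{ij}$. Let $L_{ij}\subseteq A\subseteq U_{ij}$ and $L_{ji}\subseteq A'\subseteq U_{ji}$. We claim that the $\equiv_O$-class of $A\cap A'$ determines the classes of both $A$ and $A'$.

Let $Z\supseteq O$ and $H=C(Z)\cap O$. If $H$ meets $L_{ij}$, then it meets $A$. Otherwise $H\subseteq L_{ji}\subseteq A'$, so $H$ meets $A$ iff it meets $A\cap A'$. The argument for $A'$ is symmetric. This proves the claim, and hence $\nu_{ij}\nu_{ji}\le\iota(C)$. Since $\nu_{ii}=1$, the sum in (3) is at most
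$$\sum_{i<j}\alpha_i\alpha_j\log\iota(C)\le\tfrac12\log\iota(C).$$

To see that $1/2$ cannot be lowered, fix $r\ge2$ and $m\ge1$, and put $\ell=(r-1)m$. Take ranks $t_1,\dots,t_\ell,u_1,\dots,u_\ell$, with $u_a$ above $t_h$ iff $h\ge a$ and no other comparisons. Let $C$ select maximal elements, so that $T_0=\{t_1,\dots,t_\ell\}$.

For $O\subseteq T_0$, the sets $C(Z)\cap O$ with $Z\supseteq O$ are exactly the initial segments of $O$ in the order of the indices. Thus two subsets of $O$ are equivalent iff both are empty or they have the same first element. In particular, $\iota(C)=\ell+1$.

Define a pattern with $r$ parts as follows. For $i\le j$, put $L_{ij}=U_{ij}=T_0$. For $i>j$, put
$$L_{ij}=\{t_h:h>(r-j)m\},\qquad U_{ij}=\{t_h:h>(r-j-1)m\}.$$
The right side of (1) is $T_0$ unless $i>j>l$. In that case $j\ge l+1$, so $U_{il}\subseteq L_{ij}$, and (1) holds.

Each pair $i>j$ has $\nu_{ij}=m+1$. Equal weights therefore give
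$$\frac{c(C)}{\log\iota(C)}\ \ge\ \frac12\Bigl(1-\frac1r\Bigr)\frac{\log(m+1)}{\log((r-1)m+1)}.$$
The right side tends to $1/2$ as first $m$ and then $r$ tend to infinity. ∎

## B Notation key

| Symbol | Meaning |
|---|---|
| $\mathcal W$, $n$ | the worlds and their number |
| $\mathcal B$ | the belief states |
| $S$, $p$ | the sources; a profile |
| $T$, $k$ | the ranks and their number |
| $K$, $T_0$ | the top ranks $C(T)$; the other ranks |
| $E$, $F$ | sets of reports |
| $A(x,y)$, $O(x,y)$ | the sources or ranks supporting a pair; those with an opinion on it |
| $\prec$, $\lhd$ | the aggregate state; its direct opinions |
| $R_C$, $AGR_C$ | the heard opinions; their transitive closure |
| $\pi_E$ | the pedigree of $E$ |
| $b_C(n)$ | the least size of a fusion scheme |
| $\equiv_O$, $\iota(C)$ | equivalence of supporting sets; the index |
| $L_{ij}$, $U_{ij}$, $\nu_{ij}$ | the bounds of a pattern; the number of classes between them |
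| $c(C)$ | the value of the optimization problem (3) |
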